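\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amsthm,amssymb,algorithm,algpseudocode,enumerate}
\usepackage[colorlinks=true]{hyperref}

\def\R{\mathbb{R}}
\def\mP{\mathbb{P}}
\def\mE{\mathbb{E}}
\def\eps{\epsilon}
\def\tO{\widetilde{O}}
\def\cI{\mathcal{I}}
\def\one{\mathbf{1}}
\newcommand{\norm}[1]{\|#1\|}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\clip}{clip}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{corollary}[theorem]{Corollary}

\title{Sampling Determinantal Point Processes with Bounded Kernels\\ in Nearly Linear Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A determinantal point process (DPP) picks a set $S$ with probability proportional to $\det(L_S)$. We show that if $\norm{L}\le B$, an approximate sample can be drawn in expected time $\tO(BN)$, where $N$ is the size of a sparse representation of $L$ or of a factor of $L$. Nothing is assumed about the sparsity pattern, the rank, the smallest eigenvalue or the size of the sample. For $k$-DPPs and volume sampling the time is $\tO(B^{3/2}N)$ with $B=\lambda_1/\lambda_{2k}$. The algorithm never factors $L$ and never evaluates a determinant. It solves polylogarithmically many linear systems, which can be very badly conditioned. Our main structural result is that their inverses are dominated by diagonal matrices of bounded mean, so that coordinate descent solves them in nearly linear time.
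\end{abstract}

\section{Introduction}
Let $L\in\R^{n\times n}$ be symmetric and positive semidefinite. The \emph{determinantal point process} with \emph{ensemble matrix} $L$ is the distribution
$$\mu_L(S)=\frac{\det(L_S)}{\det(I+L)},\qquad S\subseteq[n],$$
where $L_S$ denotes the principal submatrix on $S$. Its \emph{marginal kernel} is $K=L(I+L)^{-1}$. A random set is an \emph{$\eps$-approximate sample} of a distribution if its law is within total variation distance $\eps$ of that distribution.

We say that a positive semidefinite matrix $M$ has \emph{size} $N$ if we are given the nonzero entries of $M$, or those of a matrix $V$ with $M=VV^\intercal$, and $N$ is $n$ plus the number of these entries. We count operations on real numbers, including elementary functions and uniform or Gaussian draws, at unit cost. Throughout, $0<\eps<1/2$ and $\tO(\cdot)$ hides a fixed power of $\log(nB/\eps)$.

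The classical DPP sampler begins with an eigendecomposition of $L$ \cite{HKPV06,KT12}. Anari, Oveis Gharan and Rezaei \cite{AOR16} proposed to avoid this step with a Markov chain, and obtained samples of $k$ elements in time $\tO(n)\poly(k)$. This is a large saving for small $k$, and none when $k$ is proportional to $n$. One would like to sample in about the time it takes to read $L$, whatever the size of the sample. Our main theorem achieves this for all matrices of bounded norm.

\begin{theorem}\label{thm:main}
Given a matrix $L$ of size $N$ and a number $B\ge1$ with $0\preceq L\preceq BI$, one can generate an $\eps$-approximate sample of $\mu_L$ in expected time $\tO(BN)$.
\end{theorem}

For polylogarithmic $B$, this is $\tO(n)$ when the rows have boundedly many nonzero entries and $\tO(n^2)$ when $L$ is dense. The hypothesis only keeps the eigenvalues of $K$ away from $1$. It allows $L$ to be singular, so $\mu_L$ may have hard constraints, and the independent sets of any real matroid can be its support.

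Some dependence on $B$ is to be expected. A sample for the matrix $\poly(n)\cdot L$ tells a singular $L$ from one whose smallest eigenvalue is at least $1/\poly(n)$, and we know of no way to do this in nearly linear time for general sparse matrices.

We prove a slightly more flexible statement, in which only a spectral approximation of $L$ has to be sparse. Theorem~\ref{thm:main} is the case $M=L$, $\kappa=1$.

\begin{theorem}\label{thm:general}
Let $1\le\kappa\le B$ and $0\preceq M\preceq L\preceq\kappa M\preceq BI$, where $M$ has size $N$. Suppose that for any $x$ and $0<\rho<1/2$ we can compute $Lx$ with error at most $\rho\norm{x}$ in time $O(BN\log(B/\rho))$. Then one can generate an $\eps$-approximate sample of $\mu_L$ in expected time $\tO(\kappa BN)$.
\end{theorem}

If a DPP is specified by its marginal kernel $K\preceq(1-\delta)I$, we take $M=K$ and $\kappa=B=1/\delta$, and multiply by $L=K+K^2+\cdots$ using a truncated series.

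\begin{corollary}\label{cor:marginal}
A DPP whose marginal kernel $0\preceq K\preceq(1-\delta)I$ has size $N$ can be sampled $\eps$-approximately in expected time $\tO(N/\delta^2)$.
\end{corollary}

Deleting each point of a DPP independently with probability $\delta$ multiplies its marginal kernel by $1-\delta$. So for \emph{every} real symmetric marginal kernel, projections included, a random $99\%$ of a sample can be generated in nearly linear time. Our results do not give the remaining $1\%$ of a projection DPP.

\subsection{$k$-DPPs and Volume Sampling}
The \emph{$k$-DPP} of $L$ is $\mu_L$ conditioned on $|S|=k$. When $L=VV^\intercal$, sampling from it is the volume sampling problem for the rows of $V$ \cite{DR10}.

The analysis of \cite{AOR16} was later sharpened to a mixing time of $O(k\log(k/\eps))$ for the down-up walk \cite{ALOVV21}. Intermediate sampling gives exact samples after $\tO(n)\poly(k)$ preprocessing \cite{DCV19}. The best general bound that we know is $\tO(nk^{\omega-1})$, due to Anari, Liu and Vuong \cite{ALV22}, where $\omega\ge2$ is the matrix multiplication exponent. It needs no bound on the norm, but for $k=\Theta(n)$ it is the cost of a dense factorization. Sparsity has been exploited through sparse factorization \cite{Pou20}, which needs a good elimination order, and by running a Krylov method in every step of a Markov chain \cite{LSJ16}. Almost linear and nearly linear algorithms are known for random spanning trees \cite{Sch18,ALOVV21}, and they rely on the underlying graph. To our knowledge, no subquadratic sampler has been published even for general matrices with bounded norm and boundedly many entries per row.

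\begin{theorem}\label{thm:kdpp}
Let $B\ge1$, let $0\preceq L\preceq BI$ have size $N$, and let $1\le k\le\tr(L(I+L)^{-1})$. One can generate an $\eps$-approximate sample of the $k$-DPP of $L$ in expected time $\tO(B^{3/2}N)$.
\end{theorem}

Rescaling $L$ does not change its $k$-DPP. If $\lambda_1\ge\lambda_2\ge\cdots$ are its eigenvalues and $\lambda_{2k}>0$, then $L/\lambda_{2k}$ satisfies the hypothesis with $B=\lambda_1/\lambda_{2k}$.

Waiting for a DPP sample of the right size would lose a factor $\sqrt k$. We instead sample a slightly larger DPP and discard some of its points.

\begin{proof}[Proof of Theorem~\ref{thm:kdpp}]
The size $Y_t$ of a sample of $\mu_{tL}$ is a sum of independent Bernoulli variables with means $t\lambda_i/(1+t\lambda_i)$ \cite{HKPV06}. So $\mE Y_{t^*}=k$ for some $t^*\in[1/(nB),1]$. When the mean of such a sum is an integer, it is also a median \cite{JS68}.

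We first find $t\le1$ with $\mP[Y_t\ge k],\mP[Y_t\le k]\ge1/4$, by bisection on $\log t$. At each midpoint we estimate both probabilities within $1/20$ from $\tO(1)$ samples. We stop if both estimates are at least $1/3$. Otherwise the smaller one shows on which side $t^*$ lies. If $|\log(t/t^*)|\le1/(100n)$, the laws of $Y_t$ and $Y_{t^*}$ agree pointwise within a factor $e^{1/100}$, so the search ends after $\tO(1)$ steps.

Let $v$ be the variance of $Y_t$. Chebyshev's inequality gives $v\le\mE Y_t\le k+2\sqrt v$, so $v=O(k)$. The law of $Y_t$ is unimodal. Hence on one of the ranges $\{Y_t\ge k\}$, $\{Y_t\le k\}$ its largest atom is at $k$. That range has mass at least $1/4-1/9$ within $3\sqrt v$ of the mean. Therefore $\mP[Y_t=k]=\Omega(1/\sqrt k)$.

Now put $\theta=1-1/(4B)$ and $L^+=tL\,(\theta I-(1-\theta)tL)^{-1}$. We have $tL\preceq L^+\preceq2tL$, and $L^+$ can be applied by a geometric series. So Theorem~\ref{thm:general} samples $\mu_{L^+}$ in expected time $\tO(BN)$. The marginal kernel of $L^+$ is $1/\theta$ times that of $tL$. Thus keeping each point of $U\sim\mu_{L^+}$ with probability $\theta$ gives a sample of $\mu_{tL}$.

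Let $p(m)=\binom mk\theta^k(1-\theta)^{m-k}$ and $p^*=\max_{k\le m\le n}p(m)$. Draw $U$, accept it with probability $p(|U|)/p^*$, and output a uniformly random $k$-subset of it. Given acceptance, the output has the law of the thinned set conditioned on having size $k$, which is the $k$-DPP. For $m\ge k$ the binomial law has variance $\Omega(k/B)$, so $p^*=O(\sqrt{B/k})$. The acceptance probability is therefore $\mP[Y_t=k]/p^*=\Omega(B^{-1/2})$. We stop after $\tO(\sqrt B)$ trials and divide the allowed error among all the calls.
\end{proof}

\subsection{Proof Overview}
The remaining sections prove Theorem~\ref{thm:general}. The outer loop is Eldan's stochastic localization \cite{Eld13}, which was turned into a sampler in \cite{EMS22} and used for parallel sampling of DPPs in \cite{AHL+23,ACV24}. We generate polylogarithmically many noisy observations of an unknown sample $X$, after which $X$ can be read off. Given the observations so far, $X$ is a DPP under an external field $r\in\R^n_{>0}$. Multiplying a vector by its marginal kernel amounts to solving a linear system in
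$$A(r)=L+\diag(1/r).$$
Two difficulties remain.

The first is that these systems are ill conditioned, however small $B$ is. The field becomes polynomially large on $X$, so we are essentially solving systems in $L_X$. Even when $L$ is a direct sum of $2\times2$ blocks, a typical sample can make the smallest eigenvalue of $L_X$ as small as $1/n$. We prove that nevertheless $G=A(r)^{-1}$ satisfies, with high probability,
$$G\preceq\tO(B)\cdot\diag(1+G_{jj}),\qquad\text{and moreover}\qquad\mE\,G_{jj}\le1.$$
Informally, a near dependency among the sampled points involves only a few of them. The reason is that a bounded DPP is a random thinning of another DPP, and thinning destroys a dependency that is spread over many points. Coordinate descent can then visit coordinate $j$ about $B\sqrt{1+G_{jj}}$ times. A few coordinates are visited polynomially often, but the expected total is nearly linear. The bound on the mean extends an identity of Mutn\'y, Derezi\'nski and Krause \cite{MDK20}. The matrix inequality combines sprinkling, as in percolation theory, with a use of the matrix Chernoff bound in the spirit of \cite{CLM+15}.

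The second difficulty is to generate the next observation. Its density contains a determinant, and we cannot afford to compute that determinant or its gradient. We represent it by an auxiliary Gaussian vector and run Hamiltonian dynamics. This is the pseudofermion method of lattice field theory \cite{WP81,DKPR87}. We integrate the dynamics by collocation, as in \cite{LSV18}, and compare with a stationary copy by synchronous coupling, as in \cite{MS21}. Recent general purpose samplers use either exact gradients \cite{Ope26} or polynomially many stochastic ones \cite{CCDR26}. We get by with polylogarithmically many products because the high time derivatives of the force are sums over graphs without bridges, to which a bound of Mingo and Speicher \cite{MS12} applies.

\section{Background}
We identify sets with their indicator vectors. Operations such as $1/r$, $r+\delta$ and $r\le u$ are coordinatewise, and $\norm{x}_A^2=x^\intercal Ax$. The letters $c,C$ denote positive absolute constants.

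\subsection{External Fields}
Let $0\preceq L\preceq BI$. For $r\in\R^n_{>0}$ define
$$Z(r)=\det(I+\diag(r)L)=\sum_S\det(L_S)\prod_{j\in S}r_j,\qquad A(r)=L+\diag(1/r),\qquad G(r)=A(r)^{-1}.$$
Note that $Z$ is affine in each variable. Reweighting $\mu_L(S)$ by $\prod_{j\in S}r_j$ gives the DPP with ensemble matrix $\diag(r)^{1/2}L\diag(r)^{1/2}$. Its marginal kernel is
\begin{equation}\label{eq:Kr}
K_r=I-\diag(r)^{-1/2}\,G(r)\,\diag(r)^{-1/2}.
\end{equation}
We also recall that a DPP $X$ with marginal kernel $K$ satisfies
\begin{equation}\label{eq:gen}
\mE\prod_jz_j^{X_j}=\det(I+(\diag(z)-I)K).
\end{equation}

\begin{fact}\label{fact:G}
The following hold for every $r\in\R^n_{>0}$.
\begin{enumerate}[i)]
\item $G_{jj}(r)Z(r)=r_j\,Z(r)|_{r_j=0}$. In particular, this product is affine in each variable.
\item If $0<r'\le\alpha r$ with $\alpha\ge1$, then $G(r')\preceq\alpha G(r)$.
\item If $\delta=1/(2B)$, then $G_{jj}(r+\delta)\le2G_{jj}(r)+2\delta$.
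\end{enumerate}
\end{fact}
\begin{proof}
Part (i) is Cramer's rule, and (ii) follows from $A(r)\preceq\alpha A(r')$. For (iii) we use $G_{jj}=\max_xx_j^2/\norm{x}_A^2$. Split $x=y+z$ with $y=rx/(r+\delta)$ and $z=\delta x/(r+\delta)$. Then
$$\sum_i\frac{y_i^2}{r_i}+\frac{\norm z^2}{\delta}=\sum_i\frac{x_i^2}{r_i+\delta},\qquad y^\intercal Ly\le2x^\intercal Lx+\frac{\norm z^2}\delta.$$
By Cauchy--Schwarz,
$$x_j^2\le(G_{jj}(r)+\delta)\bigl(\norm y_{A(r)}^2+\norm z^2/\delta\bigr)\le2(G_{jj}(r)+\delta)\norm x_{A(r+\delta)}^2.\qedhere$$
\end{proof}

\subsection{Stochastic Localization}\label{sec:sl}
Fix $\sigma>0$. Let $X\sim\mu_L$ and $q^{(i)}=\sigma X+\zeta^{(i)}$, where the $\zeta^{(i)}$ are independent standard Gaussian vectors. Set
\begin{equation}\label{eq:update}
r^{(0)}=\one,\qquad r^{(i)}_j=r^{(i-1)}_j\exp(\sigma q^{(i)}_j-\sigma^2/2).
\end{equation}
By Bayes' rule, given $q^{(1)},\dots,q^{(i)}$, the set $X$ is the DPP with marginal kernel $K_{r^{(i)}}$. So the observations can be generated one after another without knowing $X$.

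Write $t=i\sigma^2$. Given $X$, the variables $\log r_j^{(i)}$ are independent Gaussians with mean $t(X_j-\frac12)$ and variance $t$. Let $\nu$ be the law of $r_j^{(i)}$ given $X_j=0$. It has mean $1$, and the law given $X_j=1$ has density $r_j$ with respect to $\nu$. Hence $r^{(i)}$ has law
\begin{equation}\label{eq:planted}
\frac{Z(r)}{Z(\one)}\,\nu^{\otimes n}(dr).
\end{equation}

\subsection{Coordinate Descent}
Let $M$ have size $N$. Let $N_j$ be one plus the number of given entries in row $j$ of $M$, or of its factor $V$. Thus $\sum_jN_j=N$.

\begin{theorem}[\cite{AQRY16,LS13}]\label{thm:acd}
Let $P$ be the sum of $M$ and a positive diagonal matrix. Given $b\in\R^n$, $0<\eta<1/2$ and $w\in\R^n_{>0}$, accelerated coordinate descent runs in expected time
$$O\Bigl(\log(2n)\log(1/\eta)\sum_jN_j\bigl(1+\sqrt{P_{jj}/w_j}\bigr)\Bigr).$$
If $P\succeq\diag(w)$, its output $x$ satisfies $\mE\norm{x-P^{-1}b}_P^2\le\eta\norm{P^{-1}b}_P^2$.
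\end{theorem}
This is the method of \cite{AQRY16} for $\frac12x^\intercal Px-b^\intercal x$ in the variables $\sqrt{w_j}\,x_j$, in which the function is $1$-strongly convex. It picks $j$ with probability proportional to $\sqrt{P_{jj}/w_j}$ and makes $O(\log(1/\eta)\sum_j\sqrt{P_{jj}/w_j})$ iterations. With the implicit representation of the iterates from \cite{LS13}, an iteration at $j$ takes $O(N_j)$ operations once $j$ is drawn. In the factored case one also maintains the products of $V^\intercal$ with the stored vectors.

\subsection{Two Matrix Inequalities}
\begin{theorem}[{\cite[Thm 1.1]{Tro12}}]\label{thm:chernoff}
Let $Y_i$ be independent random $n\times n$ matrices with $0\preceq Y_i\preceq I/m$ and $\sum_i\mE Y_i=I$. Then $\sum_iY_i\succeq I/2$ with probability at least $1-ne^{-m/8}$.
\end{theorem}

\begin{theorem}[{\cite[Thm 6]{MS12}}]\label{thm:ms}
Let $(\mathcal V,\mathcal E)$ be a finite directed multigraph, possibly with loops, whose underlying undirected graph is connected and has no bridge. Attach an $n\times n$ matrix $T^e$ to each edge $e$. Then
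$$\Bigl|\sum_{f:\mathcal V\to[n]}\ \prod_{e=(x,y)\in\mathcal E}T^e_{f(x)f(y)}\Bigr|\le n\prod_{e\in\mathcal E}\norm{T^e}.$$
\end{theorem}

\section{Localization Argument}
This section proves Theorem~\ref{thm:general}. For a sufficiently large constant $C_0$, fix
$$T=\lceil C_0\log(nB/\eps)\rceil,\qquad\ell=100T,\qquad\sigma=1/\ell,\qquad J=T\ell^2.$$
In particular $n,B,1/\eps\le e^{T/100}$, and we may assume that $\ell$ exceeds any given constant.

The proof rests on three lemmas. The first is the structural result announced in the introduction.

\begin{lemma}\label{lem:diag}
Let $0\preceq L\preceq BI$ with $B\ge1$, let $\nu$ be any distribution on $(0,\infty)$ with mean $1$, and let $r$ have law \eqref{eq:planted}. Then $\mE\,G_{jj}(r)\le1$ for all $j$. Moreover, for every integer $m\ge1$, with probability at least $1-32nBe^{-m/8}$,
\begin{equation}\label{eq:dom}
A(r)\succeq\frac{c_0}{Bm}\diag\Bigl(\frac1{1+G_{jj}(r)}\Bigr),
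\end{equation}
where $c_0>0$ is an absolute constant.
\end{lemma}

The second turns \eqref{eq:dom} into a solver. The solver needs estimates of the numbers $G_{jj}$, and it is also used to refresh them.

\begin{lemma}\label{lem:solve}
Given $r\in[e^{-2T},e^{2T}]^n$ and $\gamma\in[1,\infty)^n$, there are procedures with expected running time $\tO(\kappa B\sum_jN_j\sqrt{\gamma_j})$ for the following tasks. If $A(r)\succeq\frac{c_0}{B\ell}\diag(1/\gamma)$, each succeeds with probability at least $1-e^{-\ell}$.
\begin{enumerate}[1)]
\item Given $x$, compute $K_rx$ with error at most $e^{-3\ell}\norm x$.
\item Compute $\hat\gamma$ with $1+G_{jj}(r)\le\hat\gamma_j\le C(1+G_{jj}(r))$ for all $j$. Even on failure, $\hat\gamma\ge1$.
\end{enumerate}
\end{lemma}

The third generates one observation.

\begin{lemma}\label{lem:noisy}
Let $X$ be a DPP with real symmetric marginal kernel $0\preceq K\preceq I$, and let $\zeta$ be an independent standard Gaussian vector. Suppose a routine returns $Kx$ with error at most $e^{-3\ell}\norm x$. With $O(\ell^5)$ calls and $\tO(n)$ other operations one can generate an $e^{-\ell/3}$-approximate sample of the law of $\sigma X+\zeta$.
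\end{lemma}

We first deduce the theorem, using Algorithm~\ref{alg:main}, and then prove the lemmas in turn.

\begin{algorithm}
\begin{algorithmic}
\State $r\leftarrow\one$, \ $\gamma\leftarrow2\cdot\one$.
\For{$i=1\to J$}
\State Compute $\hat\gamma$ by part (2) of Lemma~\ref{lem:solve}.
\State Draw $q$ by Lemma~\ref{lem:noisy} for the kernel $K_r$, using part (1) of Lemma~\ref{lem:solve} for the products.
\State $r'\leftarrow r\exp(\sigma q-\sigma^2/2)$.
\State If $r'_j\notin[e^{-2T},e^{2T}]$ or $r'_j/r_j\notin[1/2,2]$ for some $j$, halt and return $\emptyset$.
\State $r\leftarrow r'$, \ $\gamma\leftarrow\min(2\hat\gamma,2e^{2T})$.
\EndFor
\State Return $\{j:r_j>1\}$.
\end{algorithmic}
\caption{Sampling a DPP with a Bounded Ensemble Matrix}
\label{alg:main}
\end{algorithm}

\begin{proof}[Proof of Theorem~\ref{thm:general}]
We couple the algorithm, one step at a time, with the exact process of Section~\ref{sec:sl}. Say that an \emph{accident} occurs if the current field of the exact process violates \eqref{eq:dom} with $m=\ell$, if the computation of $\hat\gamma$ fails, or if the two observations differ. Until there is an accident or the algorithm halts, the two fields agree and
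\begin{equation}\label{eq:inv}
1+G_{jj}(r)\le\gamma_j\le4C(1+G_{jj}(r)).
\end{equation}
This holds initially because $G(\one)\preceq I$. It is restored in each step by Fact~\ref{fact:G}(ii) and the bound $G_{jj}(r)\le r_j\le e^{2T}$. Together, \eqref{eq:dom} and \eqref{eq:inv} give the hypothesis of Lemma~\ref{lem:solve}. By the three lemmas, the coupling can be chosen so that the probability of an accident is at most
$$J\bigl(32nBe^{-\ell/8}+O(\ell^5)e^{-\ell}+e^{-\ell/3}\bigr)\le e^{-\ell/10}.$$

Since $J\sigma^2=T$, Gaussian tail bounds show that the exact process meets the halting condition with probability at most $2nJ(e^{-9T/8}+e^{-\ell^2/8})$. Likewise, $\{j:r_j^{(J)}>1\}$ differs from $X$ with probability at most $ne^{-T/8}$. The three probabilities add up to less than $\eps$, so the output is an $\eps$-approximate sample.

Given the past, a step has expected cost $\tO(\kappa B\sum_jN_j\sqrt{\gamma_j})$. The histories without an accident contribute $O(1)$ to $\mE\sqrt{\gamma_j}$, by \eqref{eq:inv} and $\mE G_{jj}\le1$. The others contribute at most $2e^Te^{-\ell/10}\le2$. There are $J=\tO(1)$ steps, so the expected time is $\tO(\kappa BN)$.
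\end{proof}

\subsection{Proof of Lemma~\ref{lem:diag}}
Under a product measure, the mean of a function that is affine in each variable is its value at the mean. So Fact~\ref{fact:G}(i) gives $\mE G_{jj}(r)=G_{jj}(\one)\le1$.

To prove \eqref{eq:dom} we construct a larger field $u$, from which $r$ is obtained by a random thinning. Let
$$\delta=\frac1{2B},\qquad L'=L(I-\delta L)^{-1},$$
so that $L\preceq L'\preceq2L$. Define $Z'$ and $G'$ from $L'$ as $Z$ and $G$ were defined from $L$. Then
\begin{equation}\label{eq:shift}
G'\preceq G\preceq2G',\qquad Z'(r+\delta)=\frac{Z(r)}{\det(I-\delta L)}.
\end{equation}
Start with independent variables $r_j,s_j\sim\nu$ and $\xi_j\sim\mathrm{Bernoulli}(\delta)$, and put $u=r+\xi s$. Reweight their joint law by $Z'(u)/Z'(\one+\delta)$. Averaging over $\xi$ and $s$ replaces $u$ by $r+\delta$. So by \eqref{eq:shift} the result is a probability measure under which $r$ has law \eqref{eq:planted}. We work with this measure. Define
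$$w_j=\frac1{1+G_{jj}(u)},\qquad U=\{j:\xi_j=1,\ \min(r_j,s_j)\le2\},\qquad W=\sum_{j\in U}w_je_je_j^\intercal.$$
We show that $A(r)$ dominates a multiple of $W$ with high probability, and then average this inequality with $r$ held fixed.

\paragraph{Conditioning on the larger field.}
Condition on $\xi$, on $r_j$ when $\xi_j=0$, and on the unordered pair $\{r_j,s_j\}$ when $\xi_j=1$. This determines $u$, $U$ and $W$. It also determines the reweighting factor, so the orders of the pairs remain independent and uniform. Let $\chi_j$ indicate that $r_j$ is the smaller member of its pair, with ties broken by fair coins. If $j\in U$ and $\chi_j=1$, then $1/r_j\ge1/2$. Since also $w_j\le1$ and $r\le u$,
\begin{equation}\label{eq:sum}
(m+2)A(r)\succeq mA(u)+\sum_{j\in U}\chi_jw_je_je_j^\intercal.
\end{equation}
Regard $mA(u)$ as $m$ separate summands. Every summand on the right is at most $A(u)$, because $w_jG_{jj}(u)\le1$. Their total mean is $mA(u)+W/2$. We normalize by this mean and apply Theorem~\ref{thm:chernoff}. It shows that the event
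$$\mathcal G=\{4(m+2)A(r)\succeq W\}$$
has probability at least $1-ne^{-m/8}$.

\paragraph{Conditioning on $r$.}
Given $r$, the pair $(\xi,s)$ has density $Z'(u)/Z'(r+\delta)$ with respect to its product law. Fix $j$. Set every variable of $Z'$ other than the $j$-th to $r_i+\delta$. What remains is an affine function proportional to $1+\beta z_j$. Here $0\le\beta\le L'_{jj}\le1/\delta$, because $\det(L'_{S\cup\{j\}})\le L'_{jj}\det(L'_S)$.

Let $E_j$ be the event that $\xi_j=1$ and $s_j\le2$. It implies $j\in U$. Markov's inequality gives $\nu((0,2])\ge1/2$. Averaging first over the other coordinates, we get
\begin{equation}\label{eq:Ej}
\mP[E_j\mid r]=\delta\int_{(0,2]}\frac{1+\beta(r_j+s)}{1+\beta(r_j+\delta)}\,\nu(ds)\ge\frac\delta2\cdot\frac{1+\beta r_j}{2+\beta r_j}\ge\frac\delta4.
\end{equation}
The same averaging, with Fact~\ref{fact:G}(i) for $L'$, gives
$$\mE[\one_{E_j}G'_{jj}(u)\mid r]=\delta\int_{(0,2]}\frac{r_j+s}{1+\beta(r_j+\delta)}\,\nu(ds)\le\delta\bigl(G'_{jj}(r+\delta)+1\bigr).$$
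By \eqref{eq:shift} and Fact~\ref{fact:G}(iii), it follows that
\begin{equation}\label{eq:EjG}
\mE[\one_{E_j}G_{jj}(u)\mid r]\le4\delta\,(1+G_{jj}(r)).
\end{equation}
Combine \eqref{eq:Ej}, \eqref{eq:EjG} and Markov's inequality. With conditional probability at least $\delta/8$, the event $E_j$ holds and $G_{jj}(u)\le32(1+G_{jj}(r))$. In that case $W_{jj}\ge\frac1{33(1+G_{jj}(r))}$.

Finally, suppose that $r$ satisfies $\mP[\mathcal G^c\mid r]\le\delta/16$. Since $W$ is diagonal,
$$4(m+2)A(r)\succeq\mE[\one_{\mathcal G}W\mid r]\succeq\frac\delta{16\cdot33}\diag\Bigl(\frac1{1+G_{jj}(r)}\Bigr),$$
which is \eqref{eq:dom}. By Markov's inequality the remaining $r$ have probability at most $16ne^{-m/8}/\delta=32nBe^{-m/8}$. \qed

\subsection{Proof of Lemma~\ref{lem:solve}}
Write $A=A(r)$, $G=G(r)$ and $A_s=A+sI$ for $0\le s\le1$. Both tasks reduce to solving $A_sx=b$ with relative error $e^{-3\ell}$ in the $A_s$-norm, so we begin with this.

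Let $P=M+\diag(1/r+s)$. Then $P\preceq A_s\preceq\kappa P$. Under the hypothesis of the lemma, $P\succeq\diag(w)$ for
$$w_j=\frac12\Bigl(\frac1{r_j}+s+\frac{c_0}{\kappa B\ell\gamma_j}\Bigr).$$
As $\kappa M_{jj}\le B$, we have $P_{jj}/w_j=O(B^2\ell\gamma_j)$. Apply Theorem~\ref{thm:acd} with $\eta=e^{-12\ell}$. It solves a system in $P$ with relative error $e^{-4\ell}$ and failure probability $e^{-4\ell}$, in expected time $\tO(B\sum_jN_j\sqrt{\gamma_j})$.

Starting from $0$, make $\lceil4\kappa\ell\rceil$ steps of the iteration $x\leftarrow x+\kappa^{-1}P^{-1}(b-A_sx)$. An exact step contracts the error by a factor $1-1/\kappa$ in the $A_s$-norm. We carry out the solves with $P$ and the products with $L$ to accuracy $e^{-4\ell}$. The spectra of $P$ and $A_s$ lie in $[e^{-2T},e^{3T}]$, so this adds a relative error of at most $e^{-4\ell+10T}$ per step. The final error is below $e^{-3\ell}$, except with probability $e^{-3\ell}$, and the expected time is as claimed.

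For part (1), solve $Ay=\diag(r)^{-1/2}x$ and use \eqref{eq:Kr}. Since $\diag(1/r)\preceq A$, we have $\norm y_A\le\norm x$, and the error in $\diag(r)^{-1/2}y$ is at most the $A$-norm of the error in $y$.

For part (2) we use a Gaussian sketch, as \cite{SS11} do for effective resistances. Let $s$ range over $1,\frac12,\dots,2^{-3T}$ and put $H=\sum_ssA_s^{-2}$. An eigenvalue $\lambda$ of $A$ is at least $e^{-2T}\ge2^{-3T}$. The sum $\sum_ss/(\lambda+s)^2$ is at most $4/\lambda$, and it is at least $1/(8\lambda)$ if $\lambda\le1$. Hence
$$H/4\preceq G\preceq I+8H.$$
If $\zeta$ is a standard Gaussian vector, $(A_s^{-1}\zeta)_j$ is a centered Gaussian with variance $(A_s^{-2})_{jj}$. Averaging squares over $O(\ell)$ independent vectors for each $s$ therefore gives numbers $\hat H_j$ within a factor $2$ of $H_{jj}$, except with probability $e^{-2\ell}$. Inexact solves change each vector $A_s^{-1}\zeta$ by at most $e^{-3\ell}\norm\zeta/s$. This changes $\hat H_j^{1/2}$ by less than $1$ unless some $\norm\zeta$ exceeds $e^T$, which has probability below $e^{-2\ell}$. We return a suitable constant multiple of $1+\hat H_j$. \qed

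\subsection{Proof of Lemma~\ref{lem:noisy}}
For $q\in\R^n$ define
$$D(q)=\diag(e^{\sigma q_j-\sigma^2/2}),\qquad Q(q)=I+(D(q)-I)K,\qquad R(q)=Q(q)^{-1}.$$
By \eqref{eq:gen}, $\det Q(q)>0$, and the law $\pi$ of $\sigma X+\zeta$ has density proportional to $e^{-\norm q^2/2}\det Q(q)$. Let $\Pi$ be the distribution on $(q,v,\varphi)\in\R^{3n}$ with density proportional to
$$\exp\bigl(-\tfrac12\norm q^2-\tfrac12\norm v^2-\tfrac12\norm{R(q)\varphi}^2\bigr).$$
Integrating out $\varphi$ produces the factor $\det Q(q)$. So under $\Pi$ we have $q\sim\pi$, and given $q$ the vectors $v$ and $g=R(q)\varphi$ are independent standard Gaussians.

With $\varphi$ held fixed, Hamilton's equations for this density are
\begin{equation}\label{eq:ham}
\dot q=v,\qquad\dot v=-q+\sigma F,\qquad\text{where }F_j=D_{jj}\,(R^\intercal g)_j\,(Kg)_j.
\end{equation}
The flow conserves energy and volume. Hence it exists for all time and preserves $\Pi$. Writing $F(t)$ for the force along the trajectory,
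\begin{equation}\label{eq:duhamel}
q(t)=q(0)\cos t+v(0)\sin t+\sigma\int_0^t\sin(t-s)F(s)\,ds.
\end{equation}
An \emph{exact round} takes $q_0\sim\pi$, draws fresh standard Gaussians $v_0,g_0$, sets $\varphi=Q(q_0)g_0$, runs the flow, and returns $q(\pi/2)$. Its output again has law $\pi$.

To approximate a round, divide $[0,\pi/2]$ into $\ell$ equal intervals and place $\ell$ Chebyshev \emph{nodes} in each. Let $\cI$ denote interpolation at these nodes by a polynomial of degree $\ell-1$ on each interval. Its Lebesgue constant is $\Lambda=O(\log\ell)$, that is, $\norm{\cI f(t)}$ is at most $\Lambda$ times the largest norm of $f$ at a node.

Let $a=5\sqrt\ell$, and let $\clip$ truncate every coordinate to $[-a,a]$. On the cube $[-a,a]^n$ we have $\norm{D-I}\le1/2$ and $\norm R\le2$, and $D_{jj}$ is $2\sigma$-Lipschitz in $q_j$. Define the clipped force
$$\tilde F_j(q,\varphi)=D_{jj}\,\clip(R^\intercal g)_j\,\clip(Kg)_j,\qquad\text{with $D$, $R$ and $g=R\varphi$ evaluated at }\clip(q).$$
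Call $(q,\varphi)$ \emph{tame} if $q$, $g$, $Kg$ and $R^\intercal g$ all lie in the cube. We need two estimates.

\begin{lemma}\label{lem:stable}
If $(q,\varphi)$ is tame, then for all $q',\varphi'\in\R^n$,
$$\norm{\tilde F(q',\varphi')-F(q,\varphi)}\le9a\norm{\varphi'-\varphi}+26\sigma a^2\norm{q'-q}.$$
\end{lemma}

\begin{lemma}\label{lem:smooth}
With probability at least $1-e^{-\ell}$, an exact round is tame at time $0$ and at every node, and $\norm{F(t)-\cI F(t)}\le e^{-\ell}$ for all $t\in[0,\pi/2]$.
\end{lemma}

Assuming these for the moment, we describe and analyze the sampler.

\begin{proof}[Proof of Lemma~\ref{lem:noisy}]
An \emph{approximate round} takes a point $\tilde q_0$, draws $v_0,g_0$, and sets $\tilde\varphi=Q(\clip\tilde q_0)g_0$. Starting with $p_0\equiv0$, it computes
$$p_{i+1}(t)=\tilde q_0\cos t+v_0\sin t+\sigma\int_0^t\sin(t-s)\,\cI\bigl[\tilde F(p_i(\cdot),\tilde\varphi)\bigr](s)\,ds$$
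at the nodes, and returns $p_{\ell+1}(\pi/2)$. Each integral is a fixed linear combination of the $\ell^2$ values of the force. To apply $R$ to a vector $y$ we make $5\ell$ steps of $x\leftarrow y-(D-I)Kx$, which contracts by a factor $1/2$, and we treat $R^\intercal$ in the same way. With the inexact routine for $K$, each force is then computed with error $O(ae^{-3\ell}\norm{g_0})$. This is at most $e^{-\ell}$ when $g_0$ lies in the cube. A round makes $O(\ell^4)$ calls.

Run an exact and an approximate round with the same $v_0,g_0$. Let $\Delta=\norm{\tilde q_0-q_0}$, and assume the event of Lemma~\ref{lem:smooth}. Since $Kg_0$ lies in the cube, $\norm{\tilde\varphi-\varphi}\le2\sigma a\Delta$. Let $d_i$ be the largest value of $\norm{p_i(t)-q(t)}$ at a node. By Lemma~\ref{lem:stable} and $\sigma a^2=25$, the computed force at each node is within $650(\Delta+d_i)+e^{-\ell}$ of the true one. Subtract \eqref{eq:duhamel} and use $\sigma\Lambda=O(\log\ell/\ell)$. For all $t\in[0,\pi/2]$ we obtain
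$$\norm{p_{i+1}(t)-q(t)}\le\Delta\cos t+\frac{\Delta+d_i}{20}+e^{-\ell}.$$
As $d_0\le a\sqrt n$, this gives $d_\ell\le2\Delta+2e^{-\ell}$. At $t=\pi/2$ the cosine vanishes, so the two outputs are within $\Delta/5+2e^{-\ell}$ of each other.

Now run $\ell$ approximate rounds from $0$, alongside $\ell$ exact rounds from a sample of $\pi$. With probability at least $1-\ell e^{-\ell}$, the final points $\tilde q$ and $q\sim\pi$ satisfy
$$\norm{\tilde q-q}\le5^{-\ell}a\sqrt n+\tfrac52e^{-\ell}\le3e^{-\ell}.$$
We output $\tilde q+\tau\zeta'$, where $\tau=e^{-\ell/2}$ and $\zeta'$ is a fresh standard Gaussian vector. Shifting a standard Gaussian by $x$ changes its law by at most $\norm x$ in total variation. So the output is within $\ell e^{-\ell}+3e^{-\ell}/\tau$ of $q+\tau\zeta'$ in total variation. Since $\pi$ is a mixture of shifted standard Gaussians, the law of $q+\tau\zeta'$ is within $\tau\sqrt n$ of $\pi$. The sum of these errors is at most $e^{-\ell/3}$.
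\end{proof}

We now return to the two estimates.

\begin{proof}[Proof of Lemma~\ref{lem:stable}]
Let primes denote quantities evaluated at $(\clip q',\varphi')$. Put $E=D'-D$, $z=R^\intercal g$, $f=\norm{\varphi'-\varphi}$ and $d=2\sigma a\norm{q'-q}$. Then $\norm{Ex}\le d$ for every $x$ in the cube. From $Q'=Q+EK$ we get
$$g'-g=R'(\varphi'-\varphi-EKg),\qquad z'-z=R'^\intercal(g'-g-KEz).$$
Hence $\norm{g'-g}\le2f+2d$ and $\norm{z'-z}\le4f+6d$. Clipping is a contraction that fixes $z$ and $Kg$. Changing the three factors of the force one at a time, the difference is at most
$$ad+\tfrac32a\bigl(\norm{z'-z}+\norm{g'-g}\bigr)\le9af+13ad.\qedhere$$
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:smooth}]
At each fixed time the state has law $\Pi$. For $\psi(x)=e^{x^2/8}$ we have
$$\sup_t\psi(q_j(t))\le\psi(q_j(0))+\int_0^{\pi/2}|\psi'(q_j(t))\,v_j(t)|\,dt,$$
and the right side has bounded mean. So $q(t)$ stays in the cube for the whole round, except with probability $Cne^{-a^2/8}$. Given any $q$ in the cube, the coordinates of $g$, $Kg$ and $R^\intercal g$ are centered Gaussians of variance at most $4$. A union bound over the nodes shows that one of these requirements fails with probability at most $Cn\ell^2e^{-a^2/8}\le e^{-2\ell}$.

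For the interpolation error, we claim that the $\ell$-th time derivative of the force satisfies
\begin{equation}\label{eq:deriv}
\mE\bigl[\norm{F^{(\ell)}}^2\bigm|q\bigr]^{1/2}\le C^\ell\ell^{3\ell/2}\qquad\text{for every $q$ in the cube.}
\end{equation}

A \emph{diagram} is a connected rooted multigraph. Each edge $(x,y)$ carries a factor $K_{xy}$ or $R_{xy}$, and each vertex $x$ carries any number of factors $D_{xx},q_x,v_x,g_x$. We require that at every vertex the degree plus the number of $g$ factors is even. The value $\Gamma_j$ of a diagram $\Gamma$ is the product of its factors, summed over all labelings of the vertices by $[n]$ in which the root has label $j$. For example,
$$F_j=\sum_{x,y}D_{jj}R_{xj}g_xK_{jy}g_y$$
is the value of a diagram with five factors. Along the flow, $K$ is constant and
\begin{gather*}
\dot q_x=v_x,\qquad\dot v_x=-q_x+\sigma F_x,\qquad\dot D_{xx}=\sigma v_xD_{xx},\\
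\dot g_x=-\sigma\sum_{y,z}R_{xy}v_yD_{yy}K_{yz}g_z,\qquad
\dot R_{xx'}=-\sigma\sum_{y,z}R_{xy}v_yD_{yy}K_{yz}R_{zx'}.
\end{gather*}
Each of these substitutions preserves connectivity and the parity condition. It increases the number of factors by at most four, and the number of factors of type $q$, $v$ or $g$ by at most one. Put $h=4\ell+5$. By the product rule, $F^{(\ell)}$ is a combination, with coefficients in $[-1,1]$, of at most $(2h)^\ell$ diagrams. Each has at most $h$ factors, of which at most $\ell+2$ are of type $q$, $v$ or $g$.

Fix one such diagram $\Gamma$. Then $\sum_j\Gamma_j^2$ is the sum over all labelings of two copies of $\Gamma$ glued at the root. Suppose the glued graph has $p$ factors of type $v$ or $g$, and $p'$ of type $q$, so that $p+p'\le2\ell+4$. Given $q$, Wick's formula writes its expectation as a sum over at most $p^{p/2}$ pairings of $g$'s with $g$'s and $v$'s with $v$'s. Each pair forces two labels to be equal.

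We represent a pair of $g$'s by one edge carrying the identity matrix, and a pair of $v$'s by \emph{two} parallel such edges. We represent the factors $D$ and $q$ by loops carrying diagonal matrices. By the parity condition, every vertex of the resulting connected graph has even degree. So the graph has no bridge, and Theorem~\ref{thm:ms} bounds its sum by $n4^ha^{p'}$. Therefore
$$\mE\Bigl[\sum_j\Gamma_j^2\Bigm|q\Bigr]\le n4^hp^{p/2}a^{p'}\le n4^h(25\ell)^{\ell+2}.$$
The triangle inequality over the diagrams gives \eqref{eq:deriv}, because $n\le e^\ell$.

On each of the $\ell$ intervals, $\cI$ reproduces the Taylor polynomial of $F$ of degree $\ell-1$. Hence
$$\sup_t\norm{F(t)-\cI F(t)}\le(1+\Lambda)\frac{(\pi/2\ell)^{\ell-1}}{(\ell-1)!}\int_0^{\pi/2}\norm{F^{(\ell)}(t)}\,dt.$$
Restrict to the event that $q(t)$ stays in the cube. By stationarity and \eqref{eq:deriv}, the expectation of the right side over this event is at most $(C/\sqrt\ell)^\ell\le e^{-3\ell}$. So on this event it exceeds $e^{-\ell}$ with probability at most $e^{-2\ell}$. The total failure probability is at most $2e^{-2\ell}\le e^{-\ell}$.
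\end{proof}

\end{document}
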